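# PAC-Bayes Tree without PAC-Bayes: a short proof of the oracle bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Nguyen and Kpotufe (NeurIPS 2018), an oracle inequality for a weighted-majority vote over all subtrees of a classification tree. The proof is self-contained, and its only concentration tool is Markov's inequality. It uses no PAC-Bayes theorem, Kullback-Leibler divergence, auxiliary loss or prefix code.

We bound the penalized error of every subtree from both sides by its risk, after which the vote is analyzed deterministically. For the same classifier, the resulting inequality is slightly stronger than the original.

## 1 Introduction

An overgrown classification tree can be regularized by selecting one of its subtrees, or by letting all of them vote. For suitable weights, aggregation is as cheap as selection, and it has guarantees on cumulative or held-out loss [2, 3]. Nguyen and Kpotufe [1] designed a vote, the *PAC-Bayes tree*, whose *excess risk* is of the order of that of the best pruning. Their proof, the only one we know of, passes through a general PAC-Bayes inequality for excess risk.

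In this work we analyze the same vote the way one analyzes pruning. Its weights are exponential in a penalized empirical error. We show that (a) this penalized error tracks the risk of all subtrees at once, and (b) whenever it does, the weights favor good subtrees. Step (b) takes a few lines and involves no probability over the sample.

The one obstacle is in step (a). Bounding each cell separately leaves a remainder of order $\log(1/\delta)/n$ at *every* leaf, where $\delta$ is the confidence parameter. The penalty of [1] cannot absorb this, since it vanishes on empty leaves. Neither can the prior, which does not depend on $\delta$. We instead apply Markov's inequality to *sets* of disjoint cells, so that this remainder is paid once per subtree.

**Statistical contribution.** We recover Theorem 1 of [1] in full, with the same prior, posterior and penalties, and simultaneously for all values of the parameter $\lambda\in(0,2)$. In addition, the leading factor improves from $L/(1-\lambda/2)$ to $L$, the number of classes, and the failure probability improves from $4\delta$ to $3\delta$.

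**Earlier ideas.** Cell-by-cell deviation bounds for trees appear in Kearns and Mansour [4] and in Mansour and McAllester [5]. The pruning analysis of Scott and Nowak [6] is the closest precedent for step (a), though their penalty does charge for empty leaves. Step (b) compares each exponential weight to that of a reference model, a device found in Leung and Barron [7] and Lecué [8, Proposition 2.1]. The passage from a random subtree to the majority vote is Lemma 1 of [1], which we reprove.

**Paper Organization.** Section 2 defines the classifier and recalls the original guarantee. Section 3 states our results, and the Appendix contains their complete proofs.

## 2 Preliminaries

### 2.1 Classification setup

Let $\mathcal S=\{X_i,Y_i\}_{i=1}^n$ be i.i.d. copies of $(X,Y)$, where $X\in\mathcal X\subset[0,1]^D$ and $Y\in[L]\doteq\{1,\dots,L\}$. Fix $\delta\in(0,1)$.

**Definition 1.** *A classifier $h$ has* **risk** *$\mathcal R(h)\doteq\mathbb P(h(X)\ne Y)$, and $\widehat{\mathcal R}(h,\mathcal S)$ is its error rate on $\mathcal S$. Its* **excess risk** *is $\mathcal E(h)\doteq\mathcal R(h)-\mathcal R(h_B)$, where the Bayes classifier $h_B(x)$ maximizes $\eta_l(x)\doteq\mathbb P(Y=l\mid X=x)$ over $l$.*

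**Definition 2.** *Let $T_0$ be a binary partition-tree of $\mathcal X$: the root is $\mathcal X$, and each internal node is partitioned by its one or two children. It has depth $D_0$ and $M\doteq|T_0|\le 2^{D_0+1}-1$ nodes, and each node $A$ carries a label $l(A)$.*

*A* **subtree** *$T$ starts at the root and keeps, at each of its nodes, all of the children or none. It is determined by its set of leaves $\pi(T)$, which partitions $\mathcal X$. The classifier $h_T$ predicts $l(A)$ on each $A\in\pi(T)$.*

As in [1], the tree and its labels come from an independent sample $\mathcal S_0$. We condition on $\mathcal S_0$ throughout.

**Definition 3.** *Let $p(A)$ and $\hat p(A,\mathcal S)$ be the population and empirical masses of $A$, and set*

$$\widehat\Delta_n(h_T,\mathcal S)\doteq\sum_{A\in\pi(T)}\sqrt{\hat p(A,\mathcal S)\,\frac{2\log(M/\delta)}{n}},$$

$$\Delta_n(h_T)\doteq\sum_{A\in\pi(T)}\sqrt{8\max\left(p(A),\frac{(2+\log D)D_0+\log(1/\delta)}{n}\right)\frac{\log(M/\delta)}{n}}.$$

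*The* **penalized error** *is $\mathcal C(h_T)\doteq\widehat{\mathcal R}(h_T,\mathcal S)+\widehat\Delta_n(h_T,\mathcal S)$. The prior $P(h_T)\propto e^{-3D_0|\pi(T)|}$ gives the* **posterior**

$$Q^*_\lambda(h_T)\propto\exp\big(-\lambda n\,\mathcal C(h_T)-3D_0|\pi(T)|\big).$$

*For a distribution $Q$ over the $h_T$, the* **majority classifier** *$h_Q$ predicts at $x$ any label $l$ maximizing $Q\{h_T:h_T(x)=l\}$.*

### 2.2 Overview of the PAC-Bayes analysis

Theorem 1 of [1] states that, with probability at least $1-4\delta$ over $\mathcal S$, for all $\lambda\in(0,2)$,

$$\mathcal E(h_{Q^*_\lambda})\le\frac{L}{1-\lambda/2}\min_T\left(\mathcal E(h_T)+\Delta_n(h_T)+\frac{3D_0|\pi(T)|}{\lambda n}+\frac{\log\frac{2\sqrt n}{\delta}+\lambda\sqrt{2n\log\frac1\delta}}{\lambda n}\right).\tag{1}$$

The original proof applies the PAC-Bayes inequality of [9] to an unobservable loss, the excess loss averaged over $Y$ given $X$. It returns to the observed loss through a conditional application of McDiarmid's inequality, and identifies the posterior through the variational formula for the Kullback-Leibler divergence. The best subtree is then controlled by Hoeffding's inequality and a relative deviation bound for cell masses. Finally, the prior is normalized by building a prefix code and invoking Kraft's inequality. None of these results is used below.

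## 3 Statistical results

### 3.1 Basic result on the penalized error

All the probability in our argument is contained in the next statement, which mentions neither $\lambda$ nor the Bayes classifier. Let

$$\varepsilon_n\doteq\frac{\log(1/\delta)}{n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Proposition 1** (Penalized error tracks risk). *With probability at least $1-3\delta$ over $\mathcal S$, every subtree $T$ satisfies*

$$\mathcal R(h_T)-\frac{|\pi(T)|\log M}{n}-\varepsilon_n\;\le\;\mathcal C(h_T)\;\le\;\mathcal R(h_T)+\Delta_n(h_T).$$

### 3.2 Oracle risk for trees

In the exponent of the posterior, the lower bound above loses at most $2\log M$ per leaf. Summing over subtrees costs one more $\log M$ per leaf. Since $\log M\le D_0$ once $D_0\ge2$, the prior's $3D_0$ per leaf covers both. This leads to the main theorem.

**Theorem 1** (Oracle risk for trees). *With probability at least $1-3\delta$ over $\mathcal S$, simultaneously for all $\lambda\in(0,2)$,*

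$$\mathcal E(h_{Q^*_\lambda})\le L\cdot\min_T\left(\mathcal E(h_T)+\Delta_n(h_T)+\frac{3D_0|\pi(T)|+\log2}{\lambda n}+\varepsilon_n\right).\tag{2}$$

*In particular, (1) holds.*

**Remark 1.** The minimizing subtree can change with $\lambda$. The proof in [1] applies Hoeffding's inequality to a single minimizer, so as written it treats one $\lambda$ at a time. Proposition 1 covers all subtrees, which gives uniformity in $\lambda$ directly.

**Remark 2.** The classifier is unchanged, so the convergence rate that [1] deduces from (1) and the linear-time algorithm given there both still apply. Our argument uses the decomposition of $\mathcal C$ over cells. It bypasses, and does not reprove, the result of [1] for arbitrary families of classifiers (their Proposition 2).

## 4 Appendix

### 4.1 Proposition 1

Write $t\doteq\log(1/\delta)$ and $u\doteq t+\log M$. Our only counting tool is the binomial theorem: summing over nonempty sets $B$ of nodes,

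$$\sum_B M^{-|B|}=(1+1/M)^M-1<2.\tag{3}$$

Both halves of the proposition come from the usual first step of Chernoff's method.

**Lemma 1.** *For any fixed bounded $f$ and $s>0$, with probability at least $1-e^{-s}$,*

$$\sum_{i=1}^n f(X_i,Y_i)\le n\,\mathbb E\big[e^{f(X,Y)}-1\big]+s.$$

*Proof.* Apply Markov's inequality to $\exp\sum_i f(X_i,Y_i)$, whose mean is $(\mathbb Ee^f)^n\le\exp(n\,\mathbb E[e^f-1])$. $\square$

**Proof of Proposition 1.**

*Upper bound, with failure probability $\delta$.* Fix a node $A$. Let $N$ count the sample points in $A$, and let $G$ count those among them with label $l(A)$. Put

$$m\doteq\max\big(np(A),\,(2+\log D)D_0+t\big),\qquad\theta\doteq\sqrt{2u/m}.$$

Since $M\le3^{D_0}$, we have $u\le m$ and so $\theta^2\le2$. Take

$$f(x,y)\doteq\mathbb 1\{x\in A\}\big(\theta^2/2-\theta\,\mathbb 1\{y=l(A)\}\big).$$

The two values of $f$ on $A$ lie in $[0,1]$ and in $[-\theta,0]$. On the first interval $e^z-1\le2z$, and on the second $e^z-1\le z+z^2/2\le z+\theta^2/2$. Therefore

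$$e^{f(x,y)}-1\le\mathbb 1\{x\in A\}\big(\theta^2-\theta\,\mathbb 1\{y=l(A)\}\big).$$

As $\theta^2np(A)\le2u$, Lemma 1 with $s=u$ shows that, outside probability $\delta/M$,

$$\theta^2N/2+\theta(\mathbb EG-G)\le3u.$$

Combined with $\theta\sqrt{2uN}\le\theta^2N/2+u$, this gives

$$\sqrt{2uN}+(\mathbb EG-G)\le4u/\theta=\sqrt{8um}.$$

Outside probability $\delta$, this holds at all $M$ nodes. Summing over the leaves of any $T$ and dividing by $n$ yields $\widehat\Delta_n(h_T,\mathcal S)+\widehat{\mathcal R}(h_T,\mathcal S)-\mathcal R(h_T)\le\Delta_n(h_T)$.

*Lower bound, with failure probability $2\delta$.* Let $K_A$ count the sample points in $A$ whose label is not $l(A)$, and let $\mu_A\doteq\mathbb EK_A$. Consider the increasing function

$$g(k)\doteq k+\sqrt{2uk}+\log M,\qquad k\ge0.$$

Over the leaves of $T$, the $\mu_A$ sum to $n\mathcal R(h_T)$. The $g(K_A)$ sum to at most $n\,\mathcal C(h_T)+|\pi(T)|\log M$, because $K_A\le n\hat p(A,\mathcal S)$. So it suffices to show that, for all $T$,

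$$\sum_{A\in\pi(T)}\big(\mu_A-g(K_A)\big)\le n\varepsilon_n.\tag{4}$$

Call $A$ *heavy* if $\mu_A>g(0)$. For such a node, define the nonrandom numbers $k_A\doteq g^{-1}(\mu_A)\in(0,n]$ and $\theta_A\doteq\sqrt{2u/k_A}$. Since $\log M\le u=k_A\theta_A^2/2$,

$$\mu_A=k_A+\theta_Ak_A+\log M\le k_Ae^{\theta_A},$$

and hence

$$\mu_A(e^{-\theta_A}-1)\le k_A-\mu_A=-\theta_Ak_A-\log M.$$

Let $B$ be a nonempty set of pairwise disjoint heavy nodes. Apply Lemma 1 with

$$f(x,y)\doteq-\sum_{A\in B}\theta_A\mathbb 1\{x\in A,\,y\ne l(A)\},\qquad s\doteq t+|B|\log M.$$

By disjointness, $n\,\mathbb E[e^f-1]=\sum_{A\in B}\mu_A(e^{-\theta_A}-1)$. Thus, outside probability $\delta M^{-|B|}$,

$$\sum_{A\in B}\theta_A(k_A-K_A)\le t.\tag{5}$$

By (3), outside probability $2\delta$ this holds for all such $B$ at once. It is trivial for empty $B$.

Now, given $T$, let $B$ be the set of leaves whose term in (4) is positive. These leaves are disjoint and heavy, and they satisfy $K_A<k_A$, so that $\sqrt{2uK_A}\ge\theta_AK_A$. Using also $1/\theta_A\le\sqrt{n/(2t)}$, each $A\in B$ has

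$$\mu_A-g(K_A)\le(1+\theta_A)(k_A-K_A)\le\Big(1+\sqrt{n/(2t)}\Big)\,\theta_A(k_A-K_A).$$

By (5), these terms sum to at most $t+\sqrt{nt/2}=n\varepsilon_n$, which proves (4). $\square$

### 4.2 Theorem 1

We first relate the vote to a random subtree, by the argument of [1].

**Lemma 2.** *Every $Q$ satisfies $\mathcal E(h_Q)\le L\cdot\mathbb E_{h\sim Q}\,\mathcal E(h)$.*

*Proof.* The excess risk of $h$ is the mean of the nonnegative gap $\max_l\eta_l(X)-\eta_{h(X)}(X)$. At any $x$, the classifiers that agree with $h_Q$ have $Q$-mass at least $1/L$ and share its gap. So the gap of $h_Q$ is at most $L$ times the $Q$-average gap. Integrate over $x$. $\square$

**Proof of Theorem 1.** Work on the event of Proposition 1. Take any $\lambda\in(0,2)$ and any subtree $U$, and set

$$Q\doteq Q^*_\lambda,\qquad\rho\doteq M^2e^{-3D_0},\qquad b\doteq\mathcal R(h_U)+\Delta_n(h_U)+\frac{3D_0|\pi(U)|}{\lambda n}+\varepsilon_n.$$

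We have $\sum_T\rho^{|\pi(T)|}\le2$. Indeed, if $D_0\ge2$ then $M\le2^{D_0+1}-1\le e^{D_0}$, so $\rho\le1/M$ and (3) applies. If $D_0\le1$ then $\rho\le1$ and there are at most two subtrees.

For every $T$, the upper bound of Proposition 1 at $U$ and its lower bound at $T$ give

$$Q(h_T)\le\frac{Q(h_T)}{Q(h_U)}=e^{\lambda n(\mathcal C(h_U)-\mathcal C(h_T))+3D_0(|\pi(U)|-|\pi(T)|)}\le e^{\lambda n(b-\mathcal R(h_T))}\,\rho^{|\pi(T)|}.$$

By Jensen's inequality,

$$e^{\lambda n(\mathbb E_{h\sim Q}\mathcal R(h)-b)}\le\sum_TQ(h_T)\,e^{\lambda n(\mathcal R(h_T)-b)}\le\sum_T\rho^{|\pi(T)|}\le2.$$

Hence $\mathbb E_{h\sim Q}\mathcal R(h)\le b+(\log2)/(\lambda n)$. Subtract $\mathcal R(h_B)$, apply Lemma 2 and minimize over $U$ to obtain (2).

Finally, (2) implies (1) term by term, because

$$1\le\frac1{1-\lambda/2},\qquad\log2\le\log(2\sqrt n),\qquad\frac tn\le\frac{1}{1-\lambda/2}\cdot\frac{t}{\lambda n},\qquad\sqrt{\frac t{2n}}\le\frac{\lambda\sqrt{2nt}}{\lambda n}.\qquad\square$$
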